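\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rank}{\operatorname{rank}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Procedure}{Procedure}

\title{Approximate realization of discrete-time linear switched systems under arbitrary switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least dimension of a discrete-time linear switched system (DTLSS) realizing an input-output map is the rank of the Hankel-matrix of that map. We study how this theorem reacts to errors measured in the worst case over switching sequences. If the Hankel-matrix is entrywise within $\delta$ of a matrix of rank $r$, then a DTLSS of dimension $r(L+1)$ matches the Markov-parameters of all words of length at most $L$ within $2(5\sqrt r)^{\log_2(L+1)}\delta$.

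Our main result is that this quasi-polynomial loss is unavoidable. When $r$ is at least a sufficiently large power of $L$ and the number of modes may grow, the exponent $\frac12\log_2L$ is asymptotically optimal, even for approximants whose dimension is exponential in a small power of $r$. With two modes and any $\gamma<1$, there are maps whose Hankel-matrix is within $L^{-\Omega(\log L)}$ of rank $L^{O(1)}$, while no DTLSS of dimension $2^{L^\gamma}$ improves on the worst-case error of the zero system by one percent. Thus the Adamjan--Arov--Krein theorem fails under arbitrary switching, even up to factors polynomial in $r$ and $L$.
\end{abstract}

\section{Introduction}

This paper concerns the stability of realization theory for discrete-time linear switched systems (DTLSSs). Petreczky, Bako and van Schuppen \cite{PBS} showed that the minimal dimension of a DTLSS realization is the rank of a Hankel-matrix, and they computed a realization by factorizing that matrix. Rank is destroyed by arbitrarily small perturbations. In identification and model reduction one only has a Hankel-matrix which is close to a matrix of low rank, and the latter need not be a Hankel-matrix.

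\textbf{Approximate realization.}
This leads to two questions.
\begin{itemize}
\item If the Hankel-matrix is close to a matrix of low rank, is there a small DTLSS which is accurate for \emph{every} switching signal?
\item How close does the Hankel-matrix have to be?
\end{itemize}

\textbf{Motivation.}
For linear systems, the distance from the Hankel-matrix to the matrices of rank $r$ is exactly the best Hankel-norm error of a model of order $r$. This is why model orders are chosen by inspecting singular values. For switched systems, closeness to low rank is still necessary for the existence of a small model. Whether it is sufficient decides whether numerical rank is a valid guide to the model order. The worst case is the relevant one when the switching signal is an external input, as in \cite{PBS}, since a controller may later select any switching sequence.

\textbf{Contribution of the paper.}
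Let $\delta$ be the entrywise distance from the Hankel-matrix to rank $r$, and let $L$ be the horizon. We show that the critical size of $\delta$ is $r^{-\frac12\log_2L}$, in the following sense.
\begin{enumerate}
\item For any number of modes, some DTLSS of dimension $r(L+1)$ has error at most $2(5\sqrt r)^{\log_2(L+1)}\delta$ on the horizon $L$ (Theorem \ref{th:upper}).
\item For each $\eta>0$ there is $C$ such that, for $L\ge C$ and $r\ge L^C$, one can have $\delta\le r^{-(1/2-\eta)\log_2L}$ while every DTLSS of dimension at most $2^{r^{1/C}}$ has error above $0.99$. The zero system has error $1$. These examples use a number of modes which grows with $r$ and $L$ (Theorem \ref{th:sharp}).
\item With two modes, the same happens for $\delta\le r^{-c\log_2L}$ and dimensions up to $2^{L^\gamma}$, whenever $0<\gamma<1$ and $0<c<(1-\gamma)/4$ (Theorem \ref{th:two}).
\end{enumerate}
The lower bounds concern existence, so they apply to every realization or reduction algorithm which returns a DTLSS. The examples have a finite impulse response, and the large error already occurs for periodic switching.

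\textbf{Related work.}
The linear theory is due to Adamjan, Arov and Krein \cite{AAK}. For switched systems, balanced truncation \cite{PWL} gives error bounds under arbitrary switching. They are expressed through solutions of matrix inequalities rather than through the distance of the Hankel-matrix from low rank. If errors are square-summed over words, which corresponds to random switching, then singular value truncation is available for weighted automata \cite{BPP} and tensor trains \cite{Ose}. For a tensor of order $\ell$ it loses only a factor $\sqrt{\ell-1}$.

The closest earlier results are the entrywise bounds for tensor trains of Savostyanov \cite{Sav} and Osinsky \cite{Osi}. The latter gives a factor of the form $r^{O(\log\ell)}$, free of condition numbers. The halving scheme behind Theorem \ref{th:upper} is theirs. We replace their maximal-volume interpolation by the optimal designs of Kiefer and Wolfowitz \cite{KW}, which makes each halving cost $O(\sqrt r)$. To our knowledge, no superpolynomial lower bound was known. In learning theory, \cite{LM,GLS} avoid the accumulation of errors in low-rank sequence models by solving convex programs along the sequence. The resulting predictors are not DTLSSs.

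Our lower bound combines several known ideas. It uses the Newton--Schulz iteration \cite{Sch}. Writing a product as an entry of an inverse matrix, and refining that inverse iteratively, is a device from derandomization \cite{CDRST}. The binary recursion was suggested by the logarithmic Nullstellensatz degree of the induction principle \cite{BP}. Equality of words is tested with small-bias fingerprints, as in \cite{NN}. The rank bound for repeated words is the standard one for multi-pass branching programs \cite{AFSSV}.

\textbf{Outline.}
\S\ref{s:lin} recalls the linear case and \S\ref{s:sw} fixes the definitions. The main results are stated in \S\ref{s:ex} and \S\ref{s:min}. In \S\ref{s:tt} we formulate their counterparts for tensors. The proofs are in \S\ref{s:pf}, with three technical lemmas deferred to Appendix \ref{s:app}.

\textbf{Notation.}
$Q^*$ is the set of words over $Q$, $\epsilon$ is the empty word, $|v|$ is the length of $v$, and $v^k$ is its $k$-fold repetition. For a matrix or tensor, $\|\cdot\|_\infty$ is the supremum of the absolute values of the entries. The spectral norm is $\|\cdot\|_2$. For binary words $a,b$ of equal length, $a\cdot b=\sum_ia_ib_i$.

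\section{Approximate realization for linear systems}\label{s:lin}

The following result is not needed in the proofs. It is the model for the questions above. Consider a scalar convolution $y_t=\sum_{s<t}h_{t-s-1}u_s$ with $\sum_t|h_t|<\infty$, and let $H=(h_{i+j})_{i,j\ge0}$.

\begin{Theorem}[\cite{AAK}]\label{th:aak}
For every $r$,
\[
\inf_{\Rank K\le r}\|H-K\|_2=\min_{\dim\Sigma\le r}\|H-H_\Sigma\|_2 ,
\]
where $\Sigma$ ranges over stable linear systems and $H_\Sigma$ is the Hankel-matrix of $\Sigma$.
\end{Theorem}

With one mode, therefore, nothing is lost by requiring that the low-rank approximant come from a system.

\section{Linear switched systems}\label{s:sw}

We use the framework of \cite{PBS}.

\begin{Definition}
A DTLSS $\Sigma$ of dimension $n$ with modes $Q=\{1,\dots,D\}$ is a system
\[
x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,
\]
with a fixed initial state $x_0\in\R^n$, inputs $(q_t,u_t)\in Q\times\R^m$ and outputs $y_t\in\R^p$. Its input-output map $y_\Sigma$ sends $(q_0,u_0)\cdots(q_t,u_t)$ to $y_t$.
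\end{Definition}

\emph{All input-output maps $f$ in this paper are assumed to have a convolution representation}
\[
f\bigl((q_0,u_0)\cdots(q_t,u_t)\bigr)=S_0^f(q_0\cdots q_t)+\sum_{s<t}S^f(q_s\cdots q_t)u_s ,
\]
with coefficients in $\R^p$ and $\R^{p\times m}$ respectively.

\begin{Definition}[Markov-parameters and Hankel-matrix]
For $v\in Q^*$, the Markov-parameter $M^f(v)$ is the $pD\times(mD+1)$ matrix whose $q$th block row is
\[
\begin{bmatrix}S_0^f(vq)&S^f(1vq)&\cdots&S^f(Dvq)\end{bmatrix}.
\]
The Hankel-matrix $H_f$ has the block $M^f(wv)$ in block row $v\in Q^*$ and block column $w\in Q^*$. Its restriction to $|v|,|w|\le L$ is denoted by $H_{f,L,L}$.
\end{Definition}

Put $\widetilde B=[x_0,B_1,\dots,B_D]$, $\widetilde C=[C_1^T,\dots,C_D^T]^T$, $A_\epsilon=I$ and $A_{q_1\cdots q_t}=A_{q_t}\cdots A_{q_1}$. Then
\begin{equation}\label{eq:markov}
M^{y_\Sigma}(v)=\widetilde CA_v\widetilde B .
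\end{equation}
By \cite{PBS}, $f$ has a realization of dimension at most $r$ if and only if $\Rank H_f\le r$. We now measure the failure of each of these two conditions.

\begin{Definition}[Distances]
For input-output maps $f,f'$ and integers $r,L\ge0$, let
\[
s_r(f)=\inf_{\Rank K\le r}\|H_f-K\|_\infty,\qquad
d_L(f,f')=\max_{|v|\le L}\|M^f(v)-M^{f'}(v)\|_\infty ,
\]
and let $d_\infty=\sup_Ld_L$.
\end{Definition}

The distance $d_L$ measures the worst-case output error. Suppose that the entries of the continuous inputs lie in $[-1,1]$. Up to time $L$, the outputs of $f$ and $f'$ differ by at most $(1+mL)d_L(f,f')$ in each entry, whatever the switching. Conversely, each entry of a Markov-parameter is an output or a difference of two outputs. Hence some input produces an error of at least $d_L(f,f')/2$ by time $L+1$.

Since $\Rank H_{y_\Sigma}\le\dim\Sigma$, we have
\begin{equation}\label{eq:easy}
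s_r(f)\le d_\infty(f,y_\Sigma)\qquad\text{whenever }\dim\Sigma\le r .
\end{equation}
The rest of the paper is about reversing this inequality.

\section{Main result on existence of an approximate realization}\label{s:ex}

\begin{Theorem}[Approximate realization]\label{th:upper}
Let $r,L\ge1$, and suppose that $\|H_{f,L,L}-K\|_\infty\le\delta$ for some matrix $K$ of rank at most $r$. Then there is a DTLSS $\Sigma$ of dimension $r(L+1)$ such that
\[
d_L(f,y_\Sigma)\le 2\,(5\sqrt r)^{\log_2(L+1)}\,\delta ,
\]
and $A_v=0$ for all $|v|>L$. If $s_r(f)$ is finite, one may take $\delta=s_r(f)$.
\end{Theorem}

The bound does not involve $D$, $m$, $p$ or any condition number. The system is obtained as follows.

\begin{Procedure}\label{proc}
\leavevmode
\begin{enumerate}
\item Form the tensor
\[
F(i,\sigma_1,\dots,\sigma_L,i')=[M^f(\sigma_1\cdots\sigma_L)]_{i',i},\qquad \sigma_t\in Q\cup\{\epsilon\}.
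\]
\item Use Lemma \ref{l:round} below to approximate $F$ by a tensor of the form
\[
[\,\bar C\,G_L(\sigma_L)\cdots G_1(\sigma_1)\,\bar B\,]_{i',i},\qquad G_t(\sigma)\in\R^{r\times r}.
\]
\item Take the state-space $X_0\oplus\dots\oplus X_L$ with $X_t=\R^r$. Let $A_q$ map $X_{t-1}$ to $X_t$ by $G_t(q)$ and vanish on $X_L$. Let $\widetilde B$ be $\bar B$, placed in $X_0$. On $X_t$, let $\widetilde C$ be $\bar CG_L(\epsilon)\cdots G_{t+1}(\epsilon)$.
\end{enumerate}
\end{Procedure}

\begin{Remark}[Stability]
The resulting system is exponentially stable under arbitrary switching, because all its long products vanish. For $|v|>L$ its error is $\|M^f(v)\|_\infty$. Thus, if the Markov-parameters of $f$ decay, the theorem also bounds $d_\infty$.
\end{Remark}

\section{Main results on the dimension of approximate realizations}\label{s:min}

Call $f$ an \emph{$L$-filter} if $m=p=1$, $S_0^f=0$, $M^f(v)=0$ for $|v|>L$, and $\max_v\|M^f(v)\|_\infty=1$. The zero system approximates an $L$-filter with error $1$.

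\begin{Theorem}[The exponent is optimal]\label{th:sharp}
For every $0<\eta<1/2$ there is a constant $C$ with the following property. For all integers $L\ge C$ and $r\ge L^C$ there is an $L$-filter $f$, with a finite number of modes depending on $\eta$, $r$ and $L$, such that
\[
s_r(f)\le r^{-(1/2-\eta)\log_2L},
\]
and $d_L(f,y_\Sigma)>0.99$ for every DTLSS $\Sigma$ of dimension at most $2^{r^{1/C}}$.
\end{Theorem}

\begin{Theorem}[Two modes]\label{th:two}
Let $0<\gamma<1$ and $0<c<(1-\gamma)/4$. There is a constant $C$ with the following property. For all integers $L\ge C$ and $r\ge L^C$ there is an $L$-filter $f$ with two modes such that
\[
s_r(f)\le r^{-c\log_2L},
\]
and $d_L(f,y_\Sigma)>0.99$ for every DTLSS $\Sigma$ of dimension at most $2^{L^\gamma}$.
\end{Theorem}

Every two-mode $L$-filter has an exact realization of dimension $2^{O(L)}$, since its Hankel-matrix has only that many nonzero rows. Hence $\gamma$ could not exceed $1$. Taking $r=\lceil L^C\rceil$ and $L\to\infty$ gives the following consequence.

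\begin{Corollary}\label{cor}
There is no constant $a$ such that, for all $r,L\ge2$, every two-mode $L$-filter $f$ admits a DTLSS $\Sigma$ with
\[
\dim\Sigma\le(rL)^a\qquad\text{and}\qquad d_L(f,y_\Sigma)\le(rL)^a\,s_r(f).
\]
\end{Corollary}

\begin{Remark}[Hankel norm]\label{r:norm}
The lower bounds are not an effect of the entrywise norm. A two-sided switching sequence selects a submatrix of $H_f$, with entries $S^f(q_s\cdots q_t)$ for $s<0\le t$, taken from block row $q_0\cdots q_{t-1}$ and block column $q_{s+1}\cdots q_{-1}$. It maps past inputs to future outputs. For any matrix indexed like $H_f$, define its Hankel norm as the supremum of the spectral norms of these submatrices. For $D=1$ this is the norm in Theorem \ref{th:aak}.

In our examples, $H_f$ and its low-rank approximant $K$ are supported on the blocks with one fixed value of $|w|+|v|$. Each selected submatrix of $H_f-K$ then has at most one nonzero entry in each row and column. So the Hankel norm of $H_f-K$ equals $\|H_f-K\|_\infty$. The error above $0.99$ occurs in a coefficient $S^f$, so it bounds the Hankel norm of $H_f-H_{y_\Sigma}$ from below. Consequently Theorems \ref{th:sharp} and \ref{th:two} and Corollary \ref{cor} also hold with both distances measured in the Hankel norm.
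\end{Remark}

The next example shows the mechanism of the construction.

\begin{Example}
Let $Z(z)$ be an invertible matrix depending on a word $z$. Suppose that its entries have low rank across every cut of $z$, while those of $Z(z)^{-1}$ do not. For a word $z_1z_2z_3$ consider
\[
P=Z(z_1)^{-1}+Z(z_3)^{-1}-Z(z_3)^{-1}Z(z_2)Z(z_1)^{-1}.
\]
On the periodic word $zzz$ we have $P=Z(z)^{-1}$, so any approximant must reproduce the inverse. Yet no single cut reveals this. A cut through $z_2$ only meets the simple matrix $Z(z_2)$. A cut through $z_1$ meets the inverse, but with the coefficient $I-Z(z_3)^{-1}Z(z_2)$, which vanishes if $z_2=z_3$. If $z_2\ne z_3$, an approximate equality test of low rank can suppress the whole expression. The block $z_3$ is symmetric.

Nesting this formula $j$ times takes $2^{j+1}-1$ blocks. Each inverse is then protected by $j$ tests, whose errors multiply. The tests involve different parts of the word, and therefore their ranks do not multiply.
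\end{Example}

\section{Tensor trains}\label{s:tt}

A tensor of order $\ell$ is a map $F:I_1\times\dots\times I_\ell\to\R$, where the sets $I_t$ are finite. Its \emph{unfolding at the cut $t$}, $0<t<\ell$, is the matrix $F^{[t]}$ with row index $(i_1,\dots,i_t)$ and column index $(i_{t+1},\dots,i_\ell)$. We call $\Rank F^{[t]}$ the rank of $F$ at the cut $t$. It is subadditive under sums and submultiplicative under entrywise products.

If $F$ has rank at most $r$ at every cut, then
\begin{equation}\label{eq:tt}
F(i_1,\dots,i_\ell)=G_\ell(i_\ell)\cdots G_1(i_1),
\end{equation}
where $G_1(i_1)$ is a column, $G_\ell(i_\ell)$ is a row, and the other factors are $r\times r$ matrices \cite{Ose}. Indeed, the rows of $F^{[t]}$ span a space of dimension at most $r$, and fixing the next index maps this space linearly into the row space of $F^{[t+1]}$.

The main results rest on the following two statements, which are proved in \S\ref{s:pf}. Distances are taken in $\|\cdot\|_\infty$.

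\begin{Lemma}[Rounding]\label{l:round}
Let $h,r\ge1$, and let $\mathcal C$ be a set of at most $2^h-1$ cuts. Suppose that $F^{[t]}$ is within $\delta$ of a matrix of rank at most $r$ for every $t\in\mathcal C$. Then there is a tensor $\widehat F$ of rank at most $r$ at every cut in $\mathcal C$ such that
\[
\|F-\widehat F\|_\infty\le\bigl(2(5\sqrt r)^{h-1}-1\bigr)\delta .
\]
\end{Lemma}

\begin{Theorem}[Extension from periodic words]\label{th:ext}
Let $N\ge12$ and $j,g\ge1$ be integers, and put
\begin{equation}\label{eq:par}
k=g(2^{j+1}-1),\qquad T=2Nk .
\end{equation}
For every integer $\Gamma\ge T^3$ there is a tensor $F:\{0,1\}^T\to[-1,1]$ such that:
\begin{enumerate}
\item $F((ab)^k)=(-1)^{a\cdot b}$ for all $a,b\in\{0,1\}^N$;
\item every unfolding of $F$ is within $T\,(T^3/\Gamma)^{gj/2}$ of a matrix of rank at most $T\,\Gamma^{g+1}$.
\end{enumerate}
\end{Theorem}

The depth $j$ multiplies the exponent of $\Gamma$ in the error, but it does not affect the exponent of $\Gamma$ in the rank. The parameter $g$ only serves to obtain the constant $1/2$.

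\section{Proof of the main results}\label{s:pf}

We begin with the upper bound. It uses a regularized inverse which tolerates entrywise errors on both sides.

\begin{Lemma}\label{l:inv}
Let $K$ be a finite matrix of rank at most $r$, and let $\lambda>0$. There is a matrix $G$ of rank at most $r$ such that
\[
\|K_1GK_2-K\|_\infty\le4\sqrt r\,\lambda
\]
whenever $\|K_1-K\|_\infty\le\lambda$ and $\|K_2-K\|_\infty\le\lambda$.
\end{Lemma}

The proof is in Appendix \ref{s:app}.

\begin{proof}[Proof of Lemma \ref{l:round}]
If $\delta=0$ or $\mathcal C$ is empty, take $\widehat F=F$. The case $h=1$ is the hypothesis itself. Assume the statement for $h$, and let $0<|\mathcal C|\le2^{h+1}-1$.

Choose $t\in\mathcal C$ with at most $2^h-1$ elements of $\mathcal C$ on each side. Let $F_1$ and $F_2$ be the approximants of $F$ given by the induction hypothesis for the cuts before $t$ and after $t$, respectively. Let $K$ have rank at most $r$ and be within $\delta$ of $F^{[t]}$. Then $F_1^{[t]}$ and $F_2^{[t]}$ are within $\lambda=2(5\sqrt r)^{h-1}\delta$ of $K$. With $G$ from Lemma \ref{l:inv}, define $\widehat F$ by
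\[
\widehat F^{[t]}=F_1^{[t]}\,G\,F_2^{[t]} .
\]

The rank of $\widehat F$ at $t$ is at most $\Rank G\le r$. The tensor $\widehat F$ arises from $F_1$ by a linear map acting only on the indices after $t$. Such a map cannot increase the rank at a cut before $t$. Symmetrically, the rank of $\widehat F$ at a cut after $t$ is at most that of $F_2$. Finally, since $\sqrt r\lambda\ge2\delta$,
\[
\|F-\widehat F\|_\infty\le\delta+4\sqrt r\lambda\le5\sqrt r\lambda-\delta=\bigl(2(5\sqrt r)^h-1\bigr)\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The tensor $F$ of Procedure \ref{proc} has $L+1$ cuts. Each unfolding is obtained from $H_{f,L,L}^T$ by selecting rows and columns, with repetitions allowed. It is therefore within $\delta$ of rank $r$. Apply Lemma \ref{l:round} with $h=\lfloor\log_2(L+1)\rfloor+1$, and write the result in the form \eqref{eq:tt}. This gives step 2 of the procedure, with the stated error.

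For $v=q_1\cdots q_t$ with $t\le L$, the system of step 3 satisfies
\[
\widetilde CA_v\widetilde B=\bar C\,G_L(\epsilon)\cdots G_{t+1}(\epsilon)\,G_t(q_t)\cdots G_1(q_1)\,\bar B .
\]
The right-hand side approximates $M^f(v)$, so \eqref{eq:markov} gives the bound on $d_L$. Clearly $A_v=0$ for $|v|>L$.

For the last claim, the distance from the finite matrix $H_{f,L,L}$ to the closed set of matrices of rank at most $r$ is attained, and it is at most $s_r(f)$.
\end{proof}

We turn to the lower bounds. Fix $N,j,g,k,T$ as in Theorem \ref{th:ext}. A \emph{block} is a word $z=ab$ with $a,b\in\{0,1\}^N$. Let $e_0,\dots,e_N$ be the unit vectors of $\R^{N+1}$, and put
\[
Z(z)=I-\sum_{l=1}^N(-1)^{a_lb_l}\,e_le_{l-1}^T,\qquad \kappa=4(N+1).
\]
The inverse of $Z(z)$ is lower triangular, with $(i,i')$ entry $\prod_{i'<l\le i}(-1)^{a_lb_l}$ for $i\ge i'$. Hence
\begin{equation}\label{eq:Z}
\|Z(z)\|_2\le2,\qquad\|Z(z)^{-1}\|_2\le\kappa/4,\qquad e_N^TZ(z)^{-1}e_0=(-1)^{a\cdot b}.
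\end{equation}

\begin{Definition}[Newton recursion]
For a sequence $\mathbf z$ of $2^{j+1}-1$ blocks, define the matrix $P_j(\mathbf z)$ as follows. Put $P_0(z)=Z(z)^{-1}$. For $j\ge1$ write $\mathbf z=(\mathbf z',z,\mathbf z'')$, where $z$ is the middle block, and put
\begin{equation}\label{eq:newton}
P_j(\mathbf z)=P_{j-1}(\mathbf z')+P_{j-1}(\mathbf z'')-P_{j-1}(\mathbf z'')\,Z(z)\,P_{j-1}(\mathbf z').
\end{equation}
For any sequence of blocks, $\nu(\mathbf z)$ denotes the number of indices $i$ with $z_i\ne z_{i+1}$.
\end{Definition}

\begin{Lemma}\label{l:newton}
For every $j\ge0$ the following hold.
\begin{enumerate}
\item $P_j(z,\dots,z)=Z(z)^{-1}$.
\item $\|P_j(\mathbf z)\|_2\le\frac14\kappa^{\max\{\nu(\mathbf z),1\}}$.
\item For every index $i$ there is a decomposition
\begin{equation}\label{eq:dec}
P_j(\mathbf z)=\sum_{l=1}^{j+1}U_lV_l+U\,Y_i\,V,\qquad
Y_i=\begin{cases}Z(z_i)&i\text{ even},\\ Z(z_i)^{-1}&i\text{ odd}.\end{cases}
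\end{equation}
All matrices are square of size $N+1$. The matrices $U_l,U$ depend only on the blocks after $z_i$, and $V_l,V$ only on the blocks before $z_i$.
\item For odd $i$, this decomposition satisfies $\|U\|_2\|V\|_2\le\kappa^{\nu(\mathbf z)}$. Moreover, there are $j$ pairwise disjoint intervals of indices, independent of $\mathbf z$, such that $UY_iV=0$ whenever $\mathbf z$ is constant on one of them.
\end{enumerate}
\end{Lemma}

The second ingredient is a tensor of low rank which is small when the blocks change in many well separated places. Write a word $\mathbf w\in\{0,1\}^T$ as a sequence of blocks $w_1\cdots w_k$, and put
\[
J(\mathbf w)=\{1\le t<k\mid w_t\ne w_{t+1}\},\qquad
\mu(\mathbf w)=\Bigl|\bigcup_{t\in J(\mathbf w)}\{t,\dots,t+g-1\}\Bigr| .
\]

\begin{Lemma}\label{l:damp}
For every integer $\Gamma\ge1$ there is a tensor $\Phi:\{0,1\}^T\to\R$, of rank at most $\Gamma^{g+1}$ at every cut, such that $\Phi(\mathbf w)=1$ if $J(\mathbf w)$ is empty, and
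\[
|\Phi(\mathbf w)|\le2\,(T/\Gamma)^{\mu(\mathbf w)/2}\qquad\text{for all }\mathbf w .
\]
\end{Lemma}

Both lemmas are proved in Appendix \ref{s:app}.

\begin{proof}[Proof of Theorem \ref{th:ext}]
Since $k\ge j+2\ge3$ and $N\ge12$, we have
\begin{equation}\label{eq:small}
\kappa\le T,\qquad(j+4)(N+1)\le(k+2)(N+1)\le T .
\end{equation}
Given $\mathbf w$, select every $g$th block: $z_i=w_{gi}$ for $1\le i\le2^{j+1}-1$. Define
\[
F(\mathbf w)=\Phi(\mathbf w)\;e_N^TP_j(\mathbf z)e_0 .
\]
Put $\theta=(T^3/\Gamma)^{1/2}\le1$. The definitions and Lemma \ref{l:damp} give
\begin{equation}\label{eq:absorb}
\nu(\mathbf z)\le|J(\mathbf w)|\le\mu(\mathbf w),\qquad
|\Phi(\mathbf w)|\,\kappa^{\mu(\mathbf w)}\le2\theta^{\mu(\mathbf w)} .
\end{equation}

\textbf{Proof of Part 1.}
If $\mathbf w=(ab)^k$, then $\Phi(\mathbf w)=1$, and $F(\mathbf w)=(-1)^{a\cdot b}$ by Lemma \ref{l:newton}(1) and \eqref{eq:Z}. For all other words $\mu(\mathbf w)\ge1$, so Lemma \ref{l:newton}(2) and \eqref{eq:absorb} give $|F(\mathbf w)|\le1/2$. Thus $F$ takes values in $[-1,1]$.

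\textbf{Proof of Part 2.}
Fix a cut. Choose $i$ such that the selected blocks before $z_i$ lie entirely to its left, and those after $z_i$ entirely to its right. In \eqref{eq:dec}, each function $e_N^TU_lV_le_0$ has rank at most $N+1$ at this cut.

Suppose that $i$ is even. The matrix $Z(z_i)$ has $N+1$ entries equal to $1$ and $N$ entries of the form $2a_lb_l-1$. Its other entries vanish. A monomial in the bits has rank at most one at every cut, so $e_N^TUY_iVe_0$ has rank at most $3(N+1)$. By \eqref{eq:small}, $F$ itself has rank at most $T\Gamma^{g+1}$ at the cut.

Suppose that $i$ is odd. Deleting $UY_iV$ from \eqref{eq:dec} turns $F$ into a tensor of rank at most $T\Gamma^{g+1}$ at the cut. It remains to bound the deleted term
\[
R(\mathbf w)=\Phi(\mathbf w)\,e_N^TU\,Z(z_i)^{-1}Ve_0 .
\]
If $R(\mathbf w)\ne0$, then $\mathbf z$ is non-constant on each of the $j$ intervals of Lemma \ref{l:newton}(4). Such an interval $[i_1,i_2]$ yields some $t\in J(\mathbf w)$ with $gi_1\le t<gi_2$. The window $\{t,\dots,t+g-1\}$ lies in $[gi_1,g(i_2+1))$. Disjoint intervals therefore yield disjoint windows, and $\mu(\mathbf w)\ge gj$. By Lemma \ref{l:newton}(4), \eqref{eq:Z} and \eqref{eq:absorb},
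\[
|R(\mathbf w)|\le\tfrac{\kappa}{4}\,|\Phi(\mathbf w)|\,\kappa^{\nu(\mathbf z)}\le\tfrac\kappa2\,\theta^{\mu(\mathbf w)}\le T\theta^{gj}.\qedhere
\]
\end{proof}

Next we translate Theorem \ref{th:ext} into a statement about input-output maps.

\begin{Lemma}\label{l:filter}
Let $0<\eta<1/2$, $g=\lceil1/\eta\rceil$ and $C_0=8g/\eta$. Let $N\ge12$ and $j\ge1$, define $k,T$ by \eqref{eq:par}, and let $r\ge T^{C_0}$. There are a $T$-filter with two modes and a $2k$-filter with $2^N$ modes, each of which satisfies
\[
s_r(f)\le r^{-(1/2-\eta)j}
\]
and the following property. Every DTLSS of dimension at most $2^{N/(4k)}$ makes an error above $0.99$ in some $M^f(v)$, with $|v|=T$ in the first case and $|v|=2k$ in the second.
\end{Lemma}

\begin{proof}
Let $\Gamma=\lfloor(r/T^2)^{1/(g+1)}\rfloor$. Then $\Gamma\ge r^{1/(g+1)}/T^2\ge T^3$, because $C_0\ge8(g+1)$. Take $F$ from Theorem \ref{th:ext}.

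Identify $Q$ with $\{0,1\}$ in the first case and with $\{0,1\}^N$ in the second. The binary words of length $T$ then become the words over $Q$ of length $T'$, where $T'=T$ or $T'=2k$ respectively. Define $f$ by $S_0^f=0$ and
\[
S^f(qvq')=\begin{cases}F(v)&|v|=T',\\0&\text{otherwise},\end{cases}\qquad q,q'\in Q .
\]
This is a $T'$-filter.

\textbf{The Hankel-matrix.}
Apart from zero and repeated rows and columns, $H_f$ is a direct sum of $T'+1$ matrices, one for each way of writing $T'=|w|+|v|$. Two of them have rank one, and the others are transposed unfoldings of $F$. Replace these unfoldings by their approximants from Theorem \ref{th:ext}. The resulting matrix $K$ has rank at most
\[
(T-1)T\Gamma^{g+1}+2\le T^2\Gamma^{g+1}\le r .
\]
Since $T^{4g}\le r^{\eta/2}$ and $1/(2g+2)\le\eta/2$,
\[
\|H_f-K\|_\infty\le T\bigl(T^5r^{-\frac1{g+1}}\bigr)^{gj/2}
\le\bigl(T^{4g}\,r^{-\frac12+\frac1{2g+2}}\bigr)^j\le r^{-(1/2-\eta)j}.
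\]

\textbf{The dimension.}
Let $\Sigma$ have dimension $n\le2^{N/(4k)}$, and fix a mode $q$. Regard $a,b\in\{0,1\}^N$ as words over $Q$, and consider the $2^N\times2^N$ matrices
\[
W(a,b)=S^f\bigl(q(ab)^kq\bigr)=(-1)^{a\cdot b},\qquad
\widehat W(a,b)=C_q(A_bA_a)^kB_q .
\]
Expand the product of the $2k$ state matrices over its $2k-1$ inner indices. Each term is a function of $a$ times a function of $b$. Hence $\Rank\widehat W\le n^{2k-1}\le2^{N/2}$.

On the other hand $WW^T=2^NI$, so all singular values of $W$ equal $2^{N/2}$. By the Eckart--Young theorem,
\[
\sum_{a,b}\bigl(W(a,b)-\widehat W(a,b)\bigr)^2\ge2^N\bigl(2^N-2^{N/2}\bigr).
\]
Some entry therefore has squared error at least $1-2^{-N/2}\ge63/64>0.99^2$. It is an entry of the Markov-parameter of the periodic word $(ab)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Take $g$ and $C_0$ from Lemma \ref{l:filter}, with $\eta/2$ in place of $\eta$. Let $j$ be the largest integer with $g2^{j+2}\le L$, so that $j>\log_2L-\log_2(8g)$. Choose $C\ge4C_0$ so large that $L\ge C$ implies $j\ge1$ and
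\[
(1/2-\eta/2)\,j\ge(1/2-\eta)\log_2L .
\]
Let $k$ be as in \eqref{eq:par} and put $N=4k\lceil r^{1/C}\rceil$. Then $2k\le L$, $N\ge12$, and
\[
T=8k^2\lceil r^{1/C}\rceil\le4L^2r^{1/C}\le r^{4/C}\le r^{1/C_0}.
\]
The filter with $2^N$ modes from Lemma \ref{l:filter} has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Choose $0<\eta<1/2$ with $(1/2-\eta)(1-\gamma)/2>c$, and take $g$ and $C_0$ from Lemma \ref{l:filter}. Let $j$ be the largest integer with $g2^{j+1}\le\frac14L^{(1-\gamma)/2}$, so that
\[
j>\tfrac{1-\gamma}2\log_2L-\log_2(16g).
\]
Choose $C\ge C_0$ so large that $L\ge C$ implies $j\ge1$ and $(1/2-\eta)j\ge c\log_2L$. Let $k$ be as in \eqref{eq:par} and put $N=4k\lceil L^\gamma\rceil$. Then $N\ge12$ and $T\le16k^2L^\gamma\le L$, so $r\ge T^{C_0}$. The two-mode filter from Lemma \ref{l:filter} has all the required properties.
\end{proof}

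\begin{Remark}[Tensor trains]
The bound on $\Rank\widehat W$ remains valid if the matrices depend on their position in the word. The lower bounds therefore apply to all approximants of the form \eqref{eq:tt}. In particular, the factor $r^{O(\log\ell)}$ in entrywise tensor-train approximation cannot be replaced by a polynomial in $r$ and $\ell$, even if the rank is allowed to grow polynomially.
\end{Remark}

\section{Conclusions}

Under arbitrary switching, a Hankel-matrix can be closer to low rank than any inverse polynomial in $r$ and $L$, although its input-output map has no useful DTLSS approximant of polynomial dimension. For an unrestricted number of modes and $r$ at least a large power of $L$, the accuracy needed to guarantee a small approximant is $r^{-(1/2\pm\eta)\log_2L}$.

Three questions remain open. For two modes, our bounds give the constants $1/4$ and $1/2$ in the exponent. When $L$ is superpolynomial in $r$, we do not know whether Theorem \ref{th:upper} can be improved. Finally, our examples make $s_r(f)$ very small at one prescribed rank $r$. They do not exclude better bounds under a decay assumption on the whole sequence $s_1(f),s_2(f),\dots$.

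\appendix
\section{Technical proofs}\label{s:app}

\begin{proof}[Proof of Lemma \ref{l:inv}]
If $K=0$, take $G=0$. Otherwise we use the following fact \cite{KW}. Let $\mathcal W$ be a $\rho$-dimensional space of real functions on a finite set. There is a probability vector $\pi$ on that set such that $\langle\alpha,\alpha'\rangle_\pi=\sum_x\pi(x)\alpha(x)\alpha'(x)$ is positive definite on $\mathcal W$, and every orthonormal basis of $\mathcal W$ satisfies $\sum_i\alpha_i(x)^2\le\rho$ at every point $x$.

To see this, choose $\pi$ to maximize the Gram determinant of a basis. The maximizers do not depend on the basis, so we may take it orthonormal for $\pi$. Moving $\pi$ towards the point mass at $x$ changes the determinant at the rate $\sum_i\alpha_i(x)^2-\rho$, and this rate cannot be positive.

Choose such vectors $\pi$ and $\pi'$ for the column space and the row space of $K$. The singular value decomposition in these two Euclidean spaces reads
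\[
K(x,y)=\sum_i\varsigma_i\,\alpha_i(x)\beta_i(y),\qquad
\sum_i\alpha_i(x)^2\le r,\quad\sum_i\beta_i(y)^2\le r ,
\]
with $\varsigma_i>0$ and orthonormal families $(\alpha_i)$ and $(\beta_i)$. Put $\tau=\lambda/\sqrt r$ and
\[
G(y,x)=\sum_{\varsigma_i>\tau}\varsigma_i^{-1}\,\pi'(y)\beta_i(y)\,\pi(x)\alpha_i(x).
\]
This matrix has rank at most $r$. Fix $x,y$, and let
\[
\xi_i=\langle(K_1-K)(x,\cdot),\beta_i\rangle_{\pi'},\qquad
\zeta_i=\langle(K_2-K)(\cdot,y),\alpha_i\rangle_\pi .
\]
Bessel's inequality gives $\sum_i\xi_i^2\le\lambda^2$ and $\sum_i\zeta_i^2\le\lambda^2$. Moreover,
\[
(K_1GK_2)(x,y)=\sum_{\varsigma_i>\tau}\varsigma_i^{-1}\bigl(\varsigma_i\alpha_i(x)+\xi_i\bigr)\bigl(\varsigma_i\beta_i(y)+\zeta_i\bigr).
\]
Subtract $K(x,y)$ and apply the Cauchy--Schwarz inequality. The omitted singular values contribute at most $r\tau$. The two mixed sums contribute at most $\sqrt r\lambda$ each. The terms $\xi_i\zeta_i/\varsigma_i$ contribute at most $\lambda^2/\tau$. The total is $4\sqrt r\lambda$.
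\end{proof}

\begin{proof}[Proof of Lemma \ref{l:newton}]
We use induction on $j$. For $j=0$ all claims follow from \eqref{eq:Z}, with $U=V=I$ and $U_1=V_1=0$. For $j\ge1$ abbreviate $P'=P_{j-1}(\mathbf z')$, $P''=P_{j-1}(\mathbf z'')$ and $Z=Z(z)$. Then \eqref{eq:newton} can be written in two ways:
\begin{equation}\label{eq:two}
P_j(\mathbf z)=(I-P''Z)P'+P''=P''(I-ZP')+P'.
\end{equation}
Let $\nu'=\nu(\mathbf z',z)$ and $\nu''=\nu(z,\mathbf z'')$, so that $\nu(\mathbf z)=\nu'+\nu''$.

If $\nu'=0$, then $P'=Z^{-1}$ and $I-ZP'=0$. If $\nu'\ge1$, then $\|P'\|_2\le\kappa^{\nu'}/4$, and hence $\|I-ZP'\|_2\le1+\kappa^{\nu'}/2$. The same holds on the other side. In all cases,
\begin{equation}\label{eq:res}
\|I-ZP'\|_2\le\kappa^{\nu'},\qquad\|I-P''Z\|_2\le\kappa^{\nu''}.
\end{equation}

\textbf{Proof of Parts 1 and 2.}
If $\nu'=0$ or $\nu''=0$, then \eqref{eq:two} gives $P_j(\mathbf z)=Z^{-1}$. This proves Part 1, and Part 2 in that case. Otherwise $\kappa^{\nu'}/4$ and $\kappa^{\nu''}/4$ are both at least $1$, and
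\[
\|P_j(\mathbf z)\|_2\le\frac{\kappa^{\nu'}}4+\frac{\kappa^{\nu''}}4+2\,\frac{\kappa^{\nu'}}4\,\frac{\kappa^{\nu''}}4\le\frac{\kappa^{\nu'+\nu''}}4 .
\]

\textbf{Proof of Parts 3 and 4.}
The middle index is $2^j$, which is even. For this index, \eqref{eq:newton} already has the form \eqref{eq:dec}, with the two products $I\cdot P'$ and $P''\cdot I$, and with $U=-P''$, $V=P'$.

For $i<2^j$, insert the decomposition of $P'$ into the first expression in \eqref{eq:two}. This multiplies $U$ and every $U_l$ on the left by $I-P''Z$, and adds one product $P''\cdot I$. The new factors depend only on blocks after $z_i$. For odd $i$, the norm bound follows from \eqref{eq:res}, since $\nu(\mathbf z')+\nu''\le\nu(\mathbf z)$. As the new interval take the indices of $(z,\mathbf z'')$. It is disjoint from the previous intervals, which lie within $\mathbf z'$, and $I-P''Z$ vanishes when $\mathbf z$ is constant on it.

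For $i>2^j$, the position $i-2^j$ within $\mathbf z''$ has the same parity as $i$. Insert the decomposition of $P''$ into the second expression in \eqref{eq:two}. Now $V$ and every $V_l$ are multiplied on the right by $I-ZP'$, and the added product is $I\cdot P'$. The new interval consists of the indices of $(\mathbf z',z)$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:damp}]
Let $\omega_0,\dots,\omega_{k+g-1}$ be independent and uniform on $\{1,\dots,\Gamma\}$, and put $\Omega_t=(\omega_t,\dots,\omega_{t+g-1})$. For maps $\varphi_t:\{1,\dots,\Gamma\}^g\to\{0,1\}^{2N}$, to be chosen below, define
\[
\Phi(\mathbf w)=\E_\omega\prod_{t=1}^{k-1}(-1)^{\varphi_t(\Omega_t)\cdot(w_t+w_{t+1})},
\]
where blocks are added modulo $2$. If $J(\mathbf w)$ is empty, then $\Phi(\mathbf w)=1$.

\textbf{The rank.}
The expression under the expectation is a product of signs, one for each bit of $\mathbf w$. The sign belonging to a bit of $w_s$ depends only on that bit and on $\omega_{s-1},\dots,\omega_{s+g-1}$. Consider a cut inside or at the end of $w_t$, and condition on $\omega_{t-1},\dots,\omega_{t+g-1}$. Among the remaining variables, the signs to the left of the cut involve only those with index below $t-1$. The signs to the right involve only those with index above $t+g-1$. The conditional expectation therefore has rank at most one at the cut. Averaging over the $\Gamma^{g+1}$ conditions gives the rank bound.

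\textbf{The size.}
Choose all values of all maps $\varphi_t$ independently and uniformly at random. Fix $\mathbf w$ with $J=J(\mathbf w)$ nonempty. The signs
\[
\chi_t(x)=(-1)^{\varphi_t(x)\cdot(w_t+w_{t+1})},\qquad t\in J,\quad x\in\{1,\dots,\Gamma\}^g,
\]
are independent and uniform. Thus $\Phi(\mathbf w)=\E_\omega\prod_{t\in J}\chi_t(\Omega_t)$ is a multilinear polynomial of degree $|J|$ in independent uniform signs. With $\omega'$ an independent copy of $\omega$,
\[
\E_\varphi\,\Phi(\mathbf w)^2=\Pr\bigl(\Omega_t=\Omega_t'\text{ for all }t\in J\bigr)=\Gamma^{-\mu(\mathbf w)} .
\]

The hypercontractive inequality \cite[Theorem 9.21]{OD} states that a polynomial $X$ of degree at most $s$ in independent uniform signs satisfies
\[
(\E|X|^\varrho)^{1/\varrho}\le(\varrho-1)^{s/2}(\E X^2)^{1/2}\qquad\text{for all }\varrho\ge2 .
\]
Taking $\varrho=T$ and applying Markov's inequality, we obtain
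\[
\Pr\nolimits_\varphi\bigl(|\Phi(\mathbf w)|>2\,T^{|J|/2}\,\Gamma^{-\mu(\mathbf w)/2}\bigr)\le2^{-T}.
\]
There are fewer than $2^T$ words with $J$ nonempty. Hence some choice of the maps $\varphi_t$ avoids all these events. Since $|J|\le\mu(\mathbf w)$, this choice has the required property.
\end{proof}

\end{document}
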